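# On Surviving Aborts in Differentially Private Learning: One Coin Suffices for I.I.D. Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without an honest majority, corrupted parties can inspect the result of a multiparty computation and then abort it. Meisingseth showed that this can break the differential privacy (DP) of the published result, even when aborted runs are discarded. We show that for learning from i.i.d. data the damage can be avoided with few additional records.

Take any $(1,\delta_0)$-DP learner on $n$ records, with $\delta_0\ll 1/n$, finite domain $\mathcal X$, finite range and bounded loss. We construct a protocol for any number of parties, all but one of which may be corrupted, from secure computation with identifiable abort. Its non-aborting output is $(\varepsilon,\delta)$-DP with respect to the whole used database, for every database and every abort strategy. On i.i.d. data, an honest run comes within $\eta+O(n\delta_0+\delta)$ of the learner's risk, using $n\cdot\mathrm{poly}(1/\varepsilon,1/\eta,\log(1/\delta),\log n,\log\log|\mathcal X|)$ records.

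The proof rests on a derandomization theorem. Every such learner can be replaced by a deterministic function that, on a typical sample, is unaffected by any $k$ changes. For constant $\eta$ this takes $\tilde O(nk^2)$ records, which is optimal up to logarithmic factors. In particular, such a learner needs only one biased coin. The construction is not computationally efficient in general, but it has polynomial-size circuits for efficient replicable learners with an efficient loss.

## 1 Introduction

Multiparty DP protocols replace a trusted curator by a secure computation. They are usually required to keep the adversary's view private. Meisingseth [21] pointed out that the *public output* needs protection too, including for the records held by corrupted parties. A company that holds its customers' data should not be able to leak a record by deciding which results get published.

Security-with-abort (SwA) gives the company this power. It sees the result first and can veto it, so the results that survive may depend on a single record. The bounds in [21] for SwA therefore deteriorate with the abort probability $\gamma_\perp$. Fairness removes the problem, but it is generally impossible without an honest majority [9]. Partial fairness [16] is analyzed in [21] for two parties. It adds a term of order $1/p$ to $\delta$, and its round complexity grows with $p$. This leaves the following question.

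*Can many parties, with no honest majority, learn what a trusted curator can learn, while the public output stays private however they abort?*

We answer yes for learning from i.i.d. data. The i.i.d. assumption is used only for accuracy. Privacy holds for all databases.

Below, $\mathrm{ex}_P$ denotes excess risk under a distribution $P$. In the *hybrid model*, parties call ideal functionalities that are secure with identifiable abort. Section 2 gives the definitions.

**Theorem 1 (Main).** *Let $\mathcal X,\mathcal R$ be finite, let $\mathcal M:\mathcal X^n\to\mathcal R$ be $(1,\delta_0)$-DP, and fix a loss with values in $[0,1]$. Let $\varepsilon\in(0,1]$ and $\delta,\eta\in(0,1/2]$. There is*
$$N=O\!\left(\frac{n\,\ell^3\log^4(1/\delta)}{\varepsilon^4\eta^3}\right),\qquad \ell=\log\frac{n\log|\mathcal X|\log(1/\delta)}{\varepsilon\eta},$$
*such that, for every division of $N$ records among $m\ge2$ parties, there is a hybrid-model protocol with $O(m^2\varepsilon^{-2}\log^3\frac1{\varepsilon\delta})$ calls that satisfies the following against up to $m-1$ active corruptions.*

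- *(a) The non-aborting public output is $(\varepsilon,\delta)$-DP with respect to the entire used database, for every abort strategy and every abort probability below 1.*
- *(b) The adversary's view is $(\varepsilon,\delta)$-DP with respect to the honest inputs.*
- *(c) If the used database is distributed as $P^N$ and the abort probability is at most $\gamma_\perp<1$, then the non-aborting output has expected excess risk at most*
$$\frac{\mathrm{ex}_P(\mathcal M)+\eta+8n\delta_0+\delta}{1-\gamma_\perp}.$$

**Summary of contributions.**

1. We replace any learner as above by a deterministic function that resists $k$ changes on typical i.i.d. samples (Sections 3 and 4). For constant error the sample size grows by a factor $\tilde O(k^2)$, and we prove that $\Omega(k^2)$ is necessary.
2. We deduce that such a learner can be made $(\varepsilon,\delta)$-DP using one biased coin and no public randomness (Section 5.1).
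3. We show how a dishonest majority can toss this coin so that aborts affect its two probabilities only by a small factor (Section 5.2). This proves Theorem 1. Section 6 passes to the real world.

**Table 1.** The $\delta$-parameter of the non-aborting public output, with respect to the used database. The first three rows are the upper bounds of [21] for an $(\varepsilon,\delta)$-DP target mechanism.

| Approach | Setting | Final $\delta$ | Main restriction |
|---|---|---|---|
| SwA | any corruptions | $\delta+(e^\varepsilon+1)\gamma_\perp$ | aborts must be rare |
| Fairness | honest majority, in general | $\delta$ | not generally achievable otherwise |
| $1/p$-security | two parties | $\delta+(e^\varepsilon+1)/p$ | polynomial domain or range |
| Theorem 1 | any corruptions | $\delta$ | i.i.d. accuracy, more records, not efficient in general |

### 1.1 Technical Overview

An aborter can only choose among the outcomes that a mechanism offers. We therefore build a mechanism that offers two: a value $f(D)$ fixed by the database, and a symbol $\star$ for "no answer".

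**Stability with a seed.** We first allow a random seed. Arrange the records in an $n\times B$ array and run $\mathcal M$ on one random entry from each row. By DP, a typical output $y$ says little about which entries were chosen. We measure this by the value of a fractional packing problem, which changes by at most 1 when a record changes. Correlated sampling from a level set of this value gives a function that resists $k$ changes, with $B=O(k/\eta)$.

**Removing the seed.** A seed tossed inside the protocol would be open to selective aborts, so we take it from the data. We shorten it to logarithmically many bits, and obtain each bit as the majority of many comparisons between records. Such a bit is nearly unbiased and usually resists $k$ changes. This fails only when the distribution is almost a point mass. In that case the dominant record determines a good answer.

**Tossing the last coin.** The mechanism should release $f(D)$ with a probability that grows with the number of changes that $f$ resists at $D$. The parties first publish this number with bounded noise. The adversary may abort here after seeing everything, and so may choose the noise. We make the release probability vary so slowly that this choice barely matters. The parties then toss the coin with guaranteed output.

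### 1.2 Practical Discussion

The protocol protects the value that is published. It does not hide whether an abort occurred, or who caused it. A party that knows the data can signal through these facts, and the first of them leaks even under full fairness [21]. Re-running an aborted protocol preserves part (a) for the first non-aborting output on the same database. The adversary's views of the different runs compose as usual.

As in [21], privacy refers to the database that is actually submitted. To protect individuals from their own data holder, its input must also be certified or committed.

The symbol $\star$ is an ordinary output, and must not trigger a re-run. It can be replaced by any fixed default answer.

### 1.3 Related Works

The closest work is [21], whose notion of public output we adopt. Bell et al. [3] study the related effect of aborts in certifiable DP. General $1/p$-secure computation extends to constantly many parties for polynomial ranges, but is impossible in general for more parties [2]. We avoid this barrier by changing the mechanism being computed.

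Canonne, Su and Vadhan [8] show that $d$ counting queries need about $\log d$ random bits under worst-case accuracy, for small $\varepsilon$ and $\delta$. For statistical tasks, Hopkins and Moran [17] bound the number of bits in terms of global stability. They prove a converse for $\varepsilon\lesssim1/\sqrt{N\log N}$ and ask how far this restriction can be relaxed. For bounded losses and constant error, our Corollary 2 needs one coin, whatever the task, once $\varepsilon$ exceeds $\sqrt{n/N}$ by logarithmic factors. Unlike noiseless privacy [5], we never rely on the randomness of the data for privacy.

Bun et al. [6] convert DP into replicability [18] with an essentially optimal near-quadratic loss. Starting from their conversion would give about $n^2$ records in Theorem 1.

We borrow several tools:

- Releasing a stable value after a private test is due to Dwork and Lei [11] and Thakurta and Smith [26]. Our test uses truncated geometric noise, as in [13].
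- Correlated sampling was applied to DP in [14, 6], and packing programs of low sensitivity appear in [20].
- Seed shortening is due to Newman [23], and extraction from pairs to von Neumann [27]. The resilience of majority is classical [4].
- The majority coin toss is from [1, 9]. DP with slightly biased bits was studied in [10].

### 1.4 Open Directions

We have not shown that the dependence on $\varepsilon$, $\delta$ and $\eta$ in Theorem 1 is optimal. Our lower bound concerns only the derandomization step.

We also give no efficient construction for general efficient DP learners. The cryptographic separation between DP and replicability in [6] suggests that one would need a different approach. Finally, Theorem 1 makes no accuracy claim for worst-case databases.

## 2 Preliminaries and Notation

We write $a\in e^{\pm x}b$ for $e^{-x}b\le a\le e^xb$. Logarithms are binary unless written $\ln$. The sets $\mathcal X$ and $\mathcal R$ are finite, with $|\mathcal X|\ge2$. We use the following form of the Kolmogorov–Rogozin inequality.

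**Lemma 1 ([25]).** *There is a constant $C_0$ with the following property. If an integer-valued variable takes each value with probability at most $1-a$, then a sum of $M$ independent copies takes each value with probability at most $C_0/\sqrt{Ma}$.*

### 2.1 Differential Privacy and Learning

Two distributions are *$(\varepsilon,\delta)$-close* if each gives every set at most $e^\varepsilon$ times its probability under the other, plus $\delta$. Moving each of them by statistical distance $\tau$ adds at most $(e^\varepsilon+1)\tau$ to $\delta$. Databases are *adjacent* if they differ in at most one record. A mechanism is *$(\varepsilon,\delta)$-DP* if its outputs on adjacent databases are $(\varepsilon,\delta)$-close [12].

A *loss* is a function $L:\mathcal X^n\times\mathcal R\to[0,1]$. For a distribution $P$ on $\mathcal X$, the *risk* and *excess risk* of an answer $y$ are
$$R_P(y)=\mathbb E_{V\sim P^n}L(V,y),\qquad \mathrm{ex}_P(y)=R_P(y)-\min_{y'}R_P(y').$$
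We set $\mathrm{ex}_P(\star)=1$. We write $R_P(\mathcal M)$ and $\mathrm{ex}_P(\mathcal M)$ for the expectations when $y=\mathcal M(D)$ and $D\sim P^n$.

This covers classification, selection and bounded stochastic optimization. It also covers estimation, by letting $L$ indicate that $y$ is far from an estimate computed on $V$.

A learner is *$\rho$-replicable* [18] if, for every $P$, two runs with the same coins on independent samples from $P^n$ agree with probability at least $1-\rho$.

### 2.2 Secure Multiparty Computation

We consider static, active corruption of at most $m-1$ out of $m$ parties. In the hybrid model, the parties make sequential calls to ideal functionalities with a common output. The adversary chooses the corrupted parties' inputs and sees the output first. It then either releases the output or aborts the call. On an abort, it must name a corrupted participant to all honest parties [19]. Hybrid-model adversaries may be computationally unbounded.

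The *used database* $\bar D$ consists of the honest inputs $D_H$ and the inputs that the adversary submits. The *public output* is the common output of the honest parties, which is $\perp$ if the protocol aborts. For an adversary $\mathcal S$, let $\mathrm{Out}^{\mathcal S}_{\neq\perp}(\bar D)$ be the public output conditioned on $\bar D$ being used and on the output not being $\perp$.

**Definition 1.** The non-aborting public output is *$(\varepsilon,\delta)$-DP with respect to the used database* if $\mathrm{Out}^{\mathcal S}_{\neq\perp}(\bar D)$ and $\mathrm{Out}^{\mathcal S'}_{\neq\perp}(\bar D')$ are $(\varepsilon,\delta)$-close whenever both are defined, for all adversaries $\mathcal S,\mathcal S'$ and all adjacent $\bar D,\bar D'$.

Allowing two different adversaries covers an aborter that knows the entire database.

## 3 Stability with a Seed

### 3.1 Margins

**Definition 2.** A *margin* for a function $f$ on $\mathcal X^N$ is a function $d:\mathcal X^N\to\mathbb Z_{\ge0}$ such that, for all adjacent $D,D'$, we have $d(D')\ge d(D)-1$, and $d(D)\ge1$ implies $f(D')=f(D)$.

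If $d(D)\ge k$, then $f$ is constant on the Hamming ball of radius $k$ around $D$. Conversely, the largest radius $j\le N$ on which $f$ is constant is a margin for $f$. If $d$ is a margin, so is $\min(d,k)$. If $f$ differs on two adjacent databases, every margin vanishes on both.

**Lemma 2.**

1. *If $d$ is a margin for $g$, and $d_v$ is a margin for $f_v$ for each value $v$ of $g$, then $\min(d(D),d_{g(D)}(D))$ is a margin for $D\mapsto f_{g(D)}(D)$.*
2. *Suppose $B$ values are computed from disjoint blocks of records, and the most frequent one occurs $t$ times. Then $\max(0,t-\lfloor B/2\rfloor-1)$ is a margin for the most frequent value, under any fixed tie-breaking rule.*

*Proof.* In part 1 there is nothing to check when $d(D)=0$. Otherwise $g(D')=g(D)$, so both terms fall by at most 1. If both are positive, the value is unchanged.

In part 2, changing a record changes $t$ by at most 1. If the margin is positive, the same value still has a strict majority. ∎

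**Definition 3.** A *seeded $(k,\zeta)$-simulation* of $\mathcal M$ on $N_0$ records is a random function $f_\sigma:\mathcal X^{N_0}\to\mathcal R$ with a margin $d_\sigma$, satisfying the following. For every $P$, there is a coupling of $\sigma$ and an independent $D\sim P^{N_0}$ with $y\sim\mathcal M(P^n)$ such that
$$\mathbb P\big(d_\sigma(D)\ge k\text{ and }f_\sigma(D)=y\big)\ge1-\zeta.$$

### 3.2 Simulating Private Learners

**Theorem 2.** *For every integer $k\ge1$ and every $\eta\in(0,1]$, every $(1,\delta_0)$-DP mechanism $\mathcal M:\mathcal X^n\to\mathcal R$ has a seeded $(k,\eta+4n\delta_0)$-simulation on $24n\lceil2k/\eta\rceil$ records.*

Let $h=\lceil2k/\eta\rceil$ and $B=24h$. View the database $D$ as an $n\times B$ array. For $T\in[B]^n$, let $D_T=(D_{1,T_1},\dots,D_{n,T_n})$, and put
$$w_D(T,y)=B^{-n}\,\mathbb P(\mathcal M(D_T)=y),\qquad \mu_D(y)=\sum_Tw_D(T,y).$$
Thus $\mu_D$ is the law of $\mathcal M(D_T)$ for uniform $T$.

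For $y\in\mathcal R$ and $t\in(0,1]$, let $Q_D(y,t)$ be the maximum of $\sum_Tz_T$ subject to
$$0\le z_T\le w_D(T,y)/t\quad\text{for all }T,\qquad \sum_{T:\,T_i=j}z_T\le1\quad\text{for all }i,j.$$
This value is non-increasing in $t$. Define the level sets
$$U_a(D)=\{(y,t):Q_D(y,t)\ge a\}.$$
We measure subsets of $\mathcal R\times(0,1]$ by counting measure times Lebesgue measure, written $|\cdot|$.

**Lemma 3.** *For $a\ge1$, the following hold.*

1. *If $D,D'$ are adjacent, then $U_{a+1}(D)\subseteq U_a(D')$.*
2. *$U_a(D)\subseteq\{(y,t):t\le\mu_D(y)/a\}$.*
3. *If $a\le B/12$, then $|U_a(D)|\ge(1-4n\delta_0)/a$.*

*Proof.* For part 1, suppose the arrays differ at $(i,j)$. Take a feasible solution for $D$ and set $z_T=0$ whenever $T_i=j$. This loses at most 1 and gives a feasible solution for $D'$.

Part 2 follows from $Q_D(y,t)\le\mu_D(y)/t$.

For part 3, we omit the subscript $D$. Let $\mu^{ij}$ be the law of $\mathcal M(D_T)$ conditioned on $T_i=j$. Resampling $T_i$ changes at most one input record, so $\mu^{ij}(S)\le e\,\mu(S)+\delta_0$ for every set $S$. Apply this to
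$$S_{ij}=\{y:\mu^{ij}(y)>6\mu(y)\}.$$
We get $\mu^{ij}(S_{ij})\le(e/6)\mu^{ij}(S_{ij})+\delta_0$, and hence $\mu^{ij}(S_{ij})\le2\delta_0$.

Let $w'(T,y)=0$ if $y\in S_{i,T_i}$ for some $i$, and let $w'(T,y)=w(T,y)$ otherwise. Put $\mu'(y)=\sum_Tw'(T,y)$. The total mass removed is at most
$$\sum_{i,j}\mu^{ij}(S_{ij})/B\le2n\delta_0.$$
Moreover, for all $i,j,y$,
$$\sum_{T:\,T_i=j}w'(T,y)\le6\mu(y)/B.$$

Call $y$ *good* if $\mu'(y)\ge\mu(y)/2>0$. For good $y$, take $t=\mu'(y)/a$ and $z_T=w'(T,y)/t$. Each constraint sum is at most $12a/B\le1$, and $\sum_Tz_T=a$. By monotonicity in $t$, the set $U_a(D)$ contains $\{y\}\times(0,\mu'(y)/a]$. Finally,
$$\sum_{y\text{ good}}\mu'(y)\ge\sum_y\big(2\mu'(y)-\mu(y)\big)\ge1-4n\delta_0.\qquad∎$$

*Proof of Theorem 2.* The seed $\sigma$ is an infinite sequence of independent uniform points of $\mathcal R\times(0,1]$. Let $f_\sigma(D)$ be the $\mathcal R$-component of the first point in $U_h(D)$, or a fixed answer if there is none. Let $d_\sigma(D)$ be the largest radius on which $f_\sigma$ is constant around $D$.

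Fix $D$, and let
$$W=\{(y,t):t\le\mu_D(y)/(h-k)\}.$$
By Lemma 3, every $D'$ within distance $k$ of $D$ satisfies
$$U_{h+k}(D)\subseteq U_h(D')\subseteq U_{h-k}(D)\subseteq W.$$

Let $(y,t)$ be the first point of $\sigma$ in $W$. It is uniform on $W$, so $y\sim\mu_D$. We have $|W|=1/(h-k)$ and $h+k\le B/12$. The point therefore lies in $U_{h+k}(D)$ with probability at least
$$(1-4n\delta_0)\frac{h-k}{h+k}\ge1-4n\delta_0-\eta,$$
where we may assume $4n\delta_0\le1$.

In that event it is the first point in $U_h(D')$ for every $D'$ in the ball. Hence $f_\sigma(D)=y$ and $d_\sigma(D)\ge k$. When $D$ is i.i.d. from $P$, so is $D_T$, and thus $y\sim\mathcal M(P^n)$. ∎

### 3.3 Simulating Replicable Learners

**Proposition 1.** *A $\rho$-replicable learner has a seeded $(k,4\rho)$-simulation on $n(4k+4)$ records. Both $f_\sigma$ and $d_\sigma$ are computed by running the learner $4k+4$ times and counting.*

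*Proof.* Run the learner with coins $\sigma$ on $4k+4$ disjoint blocks. Output the most frequent result, with the margin from Lemma 2.

Let $y$ be the result on the first block. By Markov's inequality, with probability at least $1-4\rho$, at least $3k+3$ blocks give $y$. The output is then $y$, and its margin is at least $k$. ∎

## 4 Removing the Seed

### 4.1 Upper Bound

**Theorem 3.** *Suppose $\mathcal M$ has a seeded $(k,\zeta)$-simulation on $N_0\ge n$ records. Fix a loss $L$ and $\eta\in(0,1/2]$. There is a deterministic function $f$, with a margin $d$, on*
$$N=N_0+O(nk^2\ell^3/\eta^3)\text{ records},\qquad\ell=O\big(\log(N_0\log|\mathcal X|/\eta)\big),$$
*such that, for every $P$ and $D\sim P^N$,*
$$\mathbb P(d(D)<k)\le\zeta+\eta,\qquad\mathbb E\,R_P(f(D))\le R_P(\mathcal M)+\zeta+\eta.$$

*Proof.* We prove the bounds with $8\eta$ in place of $\eta$. Rescaling then gives the theorem.

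**Shortening the seed.** For $D\in\mathcal X^{N_0}$ and $V\in\mathcal X^n$, consider the following functions of $\sigma$:
$$\mathbf 1[d_\sigma(D)<k]\qquad\text{and}\qquad L(V,f_\sigma(D)).$$
There are at most $2|\mathcal X|^{N_0+n}$ of them, all with values in $[0,1]$. Choose the least $\ell\ge1$ for which
$$2|\mathcal X|^{N_0+n}\exp(-2\cdot2^\ell\eta^2)<1.$$
By Hoeffding's inequality, there are $2^\ell$ seeds on which the average of each function exceeds its mean by at most $\eta$. Fix these seeds and index them by $s\in\{0,1\}^\ell$.

Averaging over $D$ and $V$ gives, for every $P$ and uniform $s$,
$$\mathbb P(d_s(D)<k)\le\zeta+\eta,\qquad\mathbb E\,R_P(f_s(D))\le R_P(\mathcal M)+\zeta+\eta.\tag{1}$$

**The function.** Put $q_0=\eta/(4n)$ and $M=\lceil C_1(k\ell/\eta)^2/q_0\rceil$, for a sufficiently large absolute constant $C_1$. Write $A=Mq_0$ and $c_0=\lfloor2A\rfloor$. We use three disjoint parts of the database.

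- The *gate* reads $M$ pairs of records and counts the number $c$ of unequal pairs. It selects the low branch if $c\le c_0$, and the high branch otherwise. Its margin is $\max(0,|c-c_0|-1)$.
- The *low branch* reads $M$ records and finds the most frequent record $x$, with the margin from Lemma 2. It outputs $y_x$, defined as a minimizer of $L(x^n,\cdot)$ among the $2^\ell$ answers $f_s(x^{N_0})$. Here $x^n$ denotes $n$ copies of $x$.
- The *high branch* reads $\ell$ blocks of $M$ pairs, and $N_0$ further records $D^*$. Fix an order on $\mathcal X$. Give a pair $(x,x')$ the value $1$, $0$ or $-1$ according as $x<x'$, $x=x'$ or $x>x'$. Let $Z_i$ be the sum in block $i$, and set $s_i=\mathbf 1[Z_i>0]$. The branch outputs $f_s(D^*)$.

Changing a record moves $Z_i$ by at most 2, so $\max(0,\lceil|Z_i|/2\rceil-1)$ is a margin for $s_i$. Let $f$ be the output of the selected branch. Lemma 2 combines the listed margins and $d_s(D^*)$ into a margin $d$ for $f$. The number of records is $N_0+(2\ell+3)M$, as claimed.

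Now fix $P$, and let $q$ be the probability that two independent records differ. Call the low branch *valid* if $q<4q_0$, and the high branch *valid* if $q>q_0$.

**The gate.** We claim that, except with probability $\eta$, the gate selects a valid branch with margin at least $k$. The count $c$ is binomial, with mean $Mq$ and variance at most $Mq$. We may assume $A\ge4(k+1)$.

- If $q\le q_0$, then $c\ge c_0-k$ requires a deviation of at least $A/2$. By Chebyshev's inequality, this has probability at most $4/A$.
- If $q\ge4q_0$, then $c\le c_0+k$ requires a deviation of at least $Mq/4$. This has probability at most $16/(Mq)\le4/A$.
- Otherwise both branches are valid, and $q_0<q<1/2$. Lemma 1 gives $\mathbb P(|c-c_0|\le k)\le(2k+1)C_0/\sqrt A$.

Each bound is at most $\eta$ when $C_1$ is large enough.

**A valid low branch.** Let $x$ be a most likely record. Since $1-q=\sum_{x'}P(x')^2\le P(x)$, we have $P(x)\ge1-\eta/n$. By Markov's inequality, except with probability $3\eta$, at least $2M/3$ of the branch's records equal $x$. It then outputs $y_x$ with margin at least $M/6-1\ge k$.

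Let $P_x$ be the point mass at $x$. The distributions $P^n$ and $P_x^n$ have statistical distance at most $\eta$. Applying (1) to $P_x$ gives
$$R_P(y_x)\le L(x^n,y_x)+\eta\le R_{P_x}(\mathcal M)+\zeta+2\eta\le R_P(\mathcal M)+\zeta+4\eta.$$
The last step changes both the training sample and the sample $V$. The branch therefore has expected risk at most $R_P(\mathcal M)+\zeta+7\eta$.

**A valid high branch.** The value of a pair is symmetric about zero, and takes each value with probability at most $1-q/2$. By Lemma 1,
$$\mathbb P(|Z_i|\le2k)\le(4k+1)C_0\sqrt{2/A}\le\eta/\ell.$$
Except with probability $\eta$, all $|Z_i|$ exceed $2k$, so every seed bit has margin at least $k$. Conditioned on this event, symmetry and independence make $s$ uniform and independent of $D^*$.

By (1), the branch has margin below $k$ with probability at most $\zeta+2\eta$. Its expected risk is at most $R_P(\mathcal M)+\zeta+2\eta$.

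The gate is independent of both branches. Adding its error $\eta$ to the bounds for the valid branches proves both claims with $8\eta$. ∎

**Corollary 1.** *Let $\mathcal M$ be $(1,\delta_0)$-DP, and fix a loss, an integer $k\ge1$ and $\eta\in(0,1/2]$. There is a deterministic $f$ with a margin $d$ on*
$$N=O\!\left(\frac{nk^2}{\eta^3}\log^3\frac{nk\log|\mathcal X|}{\eta}\right)$$
*records such that, for every $P$ and $D\sim P^N$,*
$$\mathbb P(d(D)<k)\le\eta+4n\delta_0,\qquad\mathbb E\,\mathrm{ex}_P(f(D))\le\mathrm{ex}_P(\mathcal M)+\eta+4n\delta_0.$$
*If $\mathcal M$ is instead $\rho$-replicable, the same holds with $\rho$ in place of $n\delta_0$. In that case $f$ and $d$ have circuits of size polynomial in $N$, $\log|\mathcal X|$ and the circuit sizes of $\mathcal M$ and $L$.*

*Proof.* Combine Theorem 3 with Theorem 2, using $\eta/2$ in each. For replicable learners, use Proposition 1 instead of Theorem 2. The circuits hard-wire the $2^\ell=O(N_0\log|\mathcal X|/\eta^2)$ seeds, and every other step consists of counting or evaluating $\mathcal M$ or $L$. ∎

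### 4.2 Lower Bound

The factor $k^2$ cannot be avoided, even for one-bit records. We prove the following in Appendix A.

**Proposition 2.** *For every sufficiently large $n$, there are a loss and a $(1,0)$-DP learner $\mathcal M:\{0,1\}^n\to\{0,1\}$ with the following property. Suppose a deterministic $f:\{0,1\}^N\to\{0,1\}$ with margin $d$ satisfies, for every $P$,*
$$\mathbb P(d(D)<k)\le1/10,\qquad\mathbb E\,R_P(f(D))\le R_P(\mathcal M)+1/10.$$
*Then $N=\Omega(nk^2)$.*

## 5 DP and Accuracy of Ideal Protocol Executions

Fix $f$ with a margin $d\le k$, and fix $\lambda>0$. Define
$$p(x)=\frac1{1+e^{-\lambda(x-k/2)}}.$$
Both $\ln p$ and $\ln(1-p)$ are $\lambda$-Lipschitz. Also $p(0)=1-p(k)\le e^{-\lambda k/2}$.

### 5.1 One-coin Mechanisms

Say that a distribution *follows $p$ at $D$ within $a$* if it equals $f(D)$ with some probability $\pi$, equals $\star$ otherwise, and
$$\pi\in e^{\pm a}p(d(D)),\qquad1-\pi\in e^{\pm a}\big(1-p(d(D))\big).$$

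**Lemma 4.** *Two distributions that follow $p$ within $a$, at adjacent databases, are $(2a+\lambda,\,e^ap(0))$-close.*

*Proof.* The margins differ by at most 1. The probabilities of $\star$ are therefore within a factor $e^{2a+\lambda}$, and so are the probabilities of an answer. If the two answers agree, we are done. Otherwise both margins vanish, and each answer has probability at most $e^ap(0)$. ∎

**Corollary 2 (One coin).** *Under the assumptions of Theorem 1, there is an $(\varepsilon,\delta)$-DP mechanism on*
$$O\big(n\ell^3\log^2(1/\delta)/(\varepsilon^2\eta^3)\big)$$
*records whose only random step is one biased coin toss. For every $P$, its expected excess risk on i.i.d. data is at most $\mathrm{ex}_P(\mathcal M)+\eta+8n\delta_0+\delta$.*

*Proof.* Take $\lambda=\varepsilon$ and $k=2\lceil\ln(1/\delta)/\varepsilon\rceil$. Apply Corollary 1 with $\eta/2$, and cap the margin at $k$. Output $f(D)$ with probability $p(d(D))$, and output $\star$ otherwise.

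Lemma 4 with $a=0$ gives privacy. The probability of $\star$ is at most $\mathbb P(d(D)<k)+\delta$, which gives the risk bound. ∎

A biased coin can be simulated with two fair bits in expectation.

### 5.2 Execution with Aborts

For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, set
$$w=\left\lceil\frac{\ln(1/\delta)}\varepsilon\right\rceil,\quad\lambda=\frac\varepsilon{16w},\quad k=2\left\lceil\frac{\ln(8/\delta)}\lambda\right\rceil,\quad b=\left\lceil\log\frac{400}{\varepsilon\delta}\right\rceil.$$
Then $k=O(\log^2(1/\delta)/\varepsilon^2)$, $k>2w$ and $p(0)\le\delta/8$. Let $K=O((mb/\varepsilon)^2)$ be an odd integer chosen as in Lemma 5 below.

**Definition 4.** The protocol $\Pi_{f,d}$ runs as follows.

1. **Propose.** The parties submit their records to one ideal call. It samples $z\in\{0,\dots,2w\}$ with probability proportional to $e^{-\varepsilon|z-w|}$, and sets $u=d(\bar D)-z$. It sets $y=f(\bar D)$ if $u\ge1$, and $y=\star$ otherwise. It outputs $(u,y)$. If this call is aborted, the parties output $\perp$.
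2. **Toss.** The parties generate $b$ bits in sequence. Each bit is the majority of $K$ completed calls to a uniform coin. When a call is aborted, the named party is removed and the call is repeated.
3. **Release.** Read the bits as an integer $J\in\{0,\dots,2^b-1\}$. Let $H(u)$ be a fixed integer within distance 1 of $2^bp(u)$. The toss is *heads* if $J<H(u)$. The parties output $y$ on heads and $\star$ on tails.

Step 2 always finishes, since at most $m-1$ calls can be aborted.

**Lemma 5.** *There is an odd $K=O((mb/\varepsilon)^2)$ such that, for every adversary and conditioned on any history before Step 2, every value of $J$ has probability in $e^{\pm\varepsilon/8}2^{-b}$.*

The proof is the usual analysis of the majority protocol. It is given in Appendix A.

**Theorem 4.** *For every $f$ with a margin $d\le k$, the protocol $\Pi_{f,d}$ has properties (a) and (b) of Theorem 1. For every adversary, $\mathrm{Out}^{\mathcal S}_{\neq\perp}(\bar D)$ lies in $\{f(\bar D),\star\}$. If $d(\bar D)=k$, it equals $f(\bar D)$ with probability at least $1-\delta$.*

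*Proof.* **The view.** Consider Step 1 on two adjacent databases. If $f$ differs on them, both margins are zero. Then $(u,y)=(-z,\star)$ in both executions, and the distributions are identical.

Otherwise $(u,y)$ is the same function of $u$ in both executions, and the two laws of $u$ differ by a shift of at most 1. Consecutive values of $z$ have probabilities within a factor $e^\varepsilon$. Each endpoint has probability at most $e^{-\varepsilon w}\le\delta$. Thus Step 1 is $(\varepsilon,\delta)$-DP.

The adversary submits its inputs before receiving anything, and the later steps do not access the database. Property (b) follows by post-processing.

**The public output.** Fix an adversary and a used database $\bar D$. Condition on any non-aborting history of Step 1, including the value of $z$. We use only that
$$d(\bar D)-2w\le u\le d(\bar D).$$

In particular $u\in[-2w,k]$, and so
$$\min\big(p(u),1-p(u)\big)\ge\tfrac12e^{-\lambda(k/2+2w)}\ge\tfrac\delta{16}e^{-3/16}\ge\tfrac\delta{20}.$$
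Since $2^{-b}\le\varepsilon\delta/400$, rounding to $H(u)$ changes each of these two probabilities by a factor in $e^{\pm\varepsilon/8}$.

Lemma 5 contributes another such factor. Replacing $u$ by $d(\bar D)$ contributes a third, because $2w\lambda=\varepsilon/8$. With $a=3\varepsilon/8$, we obtain
$$\mathbb P(\text{heads})\in e^{\pm a}p(d(\bar D)),\qquad\mathbb P(\text{tails})\in e^{\pm a}\big(1-p(d(\bar D))\big).\tag{2}$$
These bounds hold for every non-aborting history. They therefore hold for any mixture of such histories, regardless of how the adversary selects among them.

Put $\tau=e^a\delta/8$. The public output is $f(\bar D)$ on heads and $\star$ on tails, except when the toss is heads and $u\le0$. Since $p$ is increasing, this exception has conditional probability at most $e^ap(0)\le\tau$. Hence $\mathrm{Out}^{\mathcal S}_{\neq\perp}(\bar D)$ is within statistical distance $\tau$ of a distribution that follows $p$ at $\bar D$ within $a$.

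Apply this to any two adversaries and adjacent used databases. By Lemma 4, their non-aborting outputs are
$$\big(2a+\lambda,\ \tau+(e^{2a+\lambda}+1)\tau\big)\text{-close}.$$
We have $2a+\lambda\le\varepsilon$ and $(2+e)\tau\le\delta$. This proves property (a).

Finally, if $d(\bar D)=k$, then $u\ge k-2w\ge1$. By (2), tails has probability at most $\tau\le\delta$. ∎

*Proof of Theorem 1.* Apply Corollary 1 with the above $k$ and with $\eta/2$. Cap the margin at $k$, and run $\Pi_{f,d}$. This gives the stated $N$. There are at most $bK+m$ calls, and Theorem 4 gives (a) and (b).

For (c), excess risk lies in $[0,1]$, so Theorem 4 gives
$$\begin{aligned}
\mathbb E\big[\mathrm{ex}_P(\mathrm{Out})\,\mathbf 1[\mathrm{Out}\ne\perp]\big]
&\le\mathbb E\,\mathrm{ex}_P(f(\bar D))+\mathbb P(d(\bar D)<k)+\delta\\
&\le\mathrm{ex}_P(\mathcal M)+\eta+8n\delta_0+\delta.
\end{aligned}$$
Dividing by $\mathbb P(\mathrm{Out}\neq\perp)\ge1-\gamma_\perp$ completes the proof. ∎

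The same proof applies to a $\rho$-replicable learner, with $8\rho$ in place of $8n\delta_0$.

## 6 DP and Accuracy of MPC Protocols

Let $\kappa$ be the security parameter. Assume a broadcast channel and enhanced trapdoor permutations. The GMW protocol then computes any polynomial-size functionality with identifiable abort, against any number of static active corruptions [15, 19]. Such protocols compose sequentially [7].

**Corollary 3.** *Under these assumptions, suppose that the functionality in Step 1 has circuits of size polynomial in $\kappa$, and that $m$, $1/\varepsilon$ and $\log(1/\delta)$ are polynomially bounded. Replace the ideal calls by secure protocols. For every polynomial-time adversary $\mathcal A$, there is a hybrid-model adversary $\mathcal S$ such that the following hold.*

- *The views of $\mathcal A$ and $\mathcal S$ are computationally indistinguishable. In particular, the view of $\mathcal A$ is $(\varepsilon,\delta)$-SIM-CDP [22] with respect to $D_H$.*
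- *If the probability of not aborting is at least inverse polynomial, then $\mathrm{Out}^{\mathcal A}_{\neq\perp}$ is computationally indistinguishable from $\mathrm{Out}^{\mathcal S}_{\neq\perp}$, to which Theorem 4 applies.*

*Proof.* Sample $z$ to negligible statistical error. Sequential composition gives an $\mathcal S$ whose view and public output are jointly indistinguishable from the real ones. The first claim follows from Theorem 4.

The event of not aborting is efficiently recognizable. Conditioning on it multiplies distinguishing advantages by at most a polynomial, which gives the second claim. ∎

The circuit condition holds when the learner and its parameters are fixed as $\kappa$ grows, which is the convention of [21]. By Corollary 1, it also holds with negligible $\delta$ for polynomial-size replicable learners with a polynomial-size loss and inverse-polynomial $\eta$. Efficient replicable algorithms are known, for example, for statistical queries [18] and for learning parities [24].

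## A Deferred Proofs

### A.1 Proof of Proposition 2

*Proof.* Let $L(V,y)$ indicate that $y$ differs from the OR of $V$. For a constant $C$, let $\mathcal M$ output 1 exactly when $\sum_iD_i+\mathrm{Lap}(1)>C/2$. This mechanism is $(1,0)$-DP.

Write $P_\theta$ for the Bernoulli distribution with mean $\theta$. By Chebyshev's inequality, we can fix $C$ so large that $e^{-C}\le1/2$ and, for all $n\ge C$, the risk of $\mathcal M$ is at most $1/10$ under both $P_0$ and $P_{C/n}$.

The risk of $f$ is then at most $1/5$ under both distributions. Under $P_0$, this forces $f(0^N)=0$. Under $P_{C/n}$, the answer 0 has risk at least $1/2$, so $\mathbb P(f(D)=0)\le2/5$. By continuity, some $\theta\le C/n$ gives $\mathbb P(f(D)=1)=1/2$.

For this $\theta$, the sets
$$A_i=\{D:f(D)=i,\ d(D)\ge k\},\qquad i\in\{0,1\},$$
each have probability at least $2/5$. Their Hamming distance exceeds $k$.

Let $g(D)$ be the distance from $D$ to $A_0$. For an independent copy $D'$,
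$$\mathrm{Var}(g)=\tfrac12\,\mathbb E\big(g(D)-g(D')\big)^2\ge\tfrac4{25}k^2.$$
The function $g$ is 1-Lipschitz, so the Efron–Stein inequality gives $\mathrm{Var}(g)\le N\theta(1-\theta)\le CN/n$. Therefore $N\ge4nk^2/(25C)$. ∎

### A.2 Proof of Lemma 5

*Proof.* Consider one of the $b$ bits, and condition on everything before it. Let $c_1,c_2,\ldots\in\{-1,1\}$ be the coins of the subsequent calls, including aborted calls. They are independent and uniform.

At most $m-1$ coins are discarded. The sum of the $K$ accepted coins therefore differs from $\Sigma=c_1+\dots+c_K$ by at most $2(m-1)$. Their majority is the sign of $\Sigma$ unless $|\Sigma|\le2(m-1)$.

By Lemma 1, this exception has probability at most $4mC_0\sqrt{2/K}$. Choose an odd $K=O((mb/\varepsilon)^2)$ that makes this at most $\varepsilon/(40b)$. The sign of $\Sigma$ is uniform, so each value of the bit has conditional probability in $e^{\pm\varepsilon/(8b)}/2$. Multiplying over the $b$ bits proves the lemma. ∎
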